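# Joint Fourier Heads: One Head Scales as $N^{-4}$, a Mixture as $N^{-7}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier head produces a probability density by squaring the modulus of a Fourier series. In one variable this costs nothing, because every nonnegative trigonometric polynomial has that form. In several variables there are nonnegative polynomials which are not even sums of squares, and it has been unclear how much cross-entropy a squared model loses as a result. We determine the exponents. On smooth densities in any dimension $D\ge2$, the worst-case excess cross-entropy of the best head with $N$ frequencies per coordinate is $N^{-4+o(1)}$. For $D\ge3$, a mixture of a bounded number of heads improves this to $N^{-7+o(1)}$, and no mixture does better, however many heads it contains. Both lower bounds hold for targets with only two frequencies per coordinate. Earlier sum-of-squares bounds give the exponent 4 using many squares. Our proof of the exponent 7 rests on a local version of Hilbert's theorem on ternary quartics.

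## 1 Introduction

Many quantities that we ask neural networks to predict are *vectors*, such as the joint angles of a robot arm or the next readings of several sensors. A head for such a task should model dependence between the coordinates, and it should profit from the smoothness of their distribution. It must also return a nonnegative function, whatever its input.

The Fourier head of Gillman et al. (2025), which builds on De la Fuente et al. (2024), obtains nonnegativity by squaring. Its authors show that its modeling power grows with the number of frequencies $N$, and they treat several variables autoregressively. One can also square a Fourier series in all the variables at once. The same device underlies Born machines (Han et al., 2018), PSD models (Rudi & Ciliberto, 2021) and squared families (Tsuchida et al., 2025). Hilbert (1888) showed that squaring is a real restriction in several variables, yet these models remain universal approximators. How much does the restriction slow down their convergence?

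We answer this question for Fourier series. **In several variables, squaring caps the scaling exponent, however smooth the target is. The cap is four for one head and, from dimension three on, seven for a mixture.**

*This paper makes three contributions.*

**Contribution #1:** We find the scaling exponent of a single joint head. On densities with $\beta$ derivatives it is $\min(\beta,4)$, in every dimension $D\ge2$. We make no assumption about the zeros of the target.

**Contribution #2:** We prove that mixtures reach the exponent 7 on all smooth densities, with a number of heads that depends only on $D$. The main algebraic step is a representation of bivariate quartics that are nonnegative only on a strip.

**Contribution #3:** We show that any nonnegative polynomial of degree $2\ell$ in $j$ variables which the model cannot represent caps the exponent at $2\ell+j$. This gives the matching lower bounds.

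## 2 Joint Fourier Head

### 2.1 Joint Fourier Head: Motivation

We work on the torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$ with its uniform probability measure. We study the continuous density that a head produces, before any binning. There are two natural ways to predict $z\in\mathbb T^D$.

**Example 1:** An *autoregressive* model calls a univariate Fourier head $D$ times, and recomputes its coefficients after seeing each coordinate.

**Example 2:** A *joint* model outputs the coefficients of one multivariate series, or of several series whose densities are then mixed. It needs only one pass through the network.

The first design has no cap, for a classical reason. Suppose that the density $p$ has $\beta$ derivatives. Jackson's theorem gives a real trigonometric polynomial $t$, of degree $N$ in each variable, with $|p-t|\le\eta=CN^{-\beta}$. The density $q\propto t+2\eta$ is positive and satisfies $p\le(1+3\eta)q$, so
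$$\mathrm{KL}(p\|q)\le 3\eta=O(N^{-\beta}).\tag{2.1}$$
Each conditional $q(z_i\mid z_1,\dots,z_{i-1})$ is a positive trigonometric polynomial of degree at most $N$ in $z_i$. By the Fejér–Riesz theorem, a univariate Fourier head can output it. We want to know how much of (2.1) survives in the second design.

### 2.2 Joint Fourier Head: Definition

**Definition 2.1.** A **mixture of $k$ joint Fourier heads** with $N$ frequencies is a density
$$q(z)=\frac{|G(z)|^2}{\int|G|^2},\qquad G(z)=\sum_{n\in\{0,\dots,N\}^D}a_ne^{i\langle n,z\rangle},\qquad a_n\in\mathbb C^k,$$
where $G\not\equiv0$. We write $\mathcal F_{N,k}$ for the set of these densities, and put $\mathcal F_{N,\infty}=\bigcup_k\mathcal F_{N,k}$.

For $D=k=1$ this is the density in Algorithm 1 of Gillman et al. (2025). For $k=\infty$ it is the PSD model with Fourier features.

## 3 Theoretical Analysis of the Joint Fourier Head

### 3.1 A Metric for Modeling Power

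We let the network supply the best possible coefficients, so that the remaining loss is due to the head alone.

**Definition 3.1** (Excess cross-entropy). For a class $\mathcal P$ of densities, put
$$E_{N,k}(\mathcal P)=\sup_{p\in\mathcal P}\ \inf_{q\in\mathcal F_{N,k}}\mathrm{KL}(p\|q).$$

For $0<\beta<\infty$, let $\mathcal H^\beta$ be the class of densities whose $\beta$-Hölder norm is at most a fixed, sufficiently large constant. When $\beta$ is an integer, we require derivatives of order $\beta-1$ to be Lipschitz. Let $\mathcal H^\infty$ be the class of densities with $|\partial^\alpha p|\le B_{|\alpha|}$ for all $\alpha$, where $B_m\ge9^D4^m$ is any fixed sequence. The latter class contains every trigonometric density of degree at most four in each variable. Densities in these classes may vanish.

### 3.2 A Scaling Law for the Joint Fourier Head

**Theorem 3.2** (Joint Fourier head scaling law). *Let $D\ge2$. There is an integer $k_0(D)$ such that the following hold as $N\to\infty$.*

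1. (**One head stops at four.**) *For every $0<\beta\le\infty$,*
$$cN^{-\min(\beta,4)}\le E_{N,1}(\mathcal H^\beta)\le N^{-\min(\beta,4)+o(1)}.$$

2. (**Mixtures stop at seven.**) *If $D\ge3$ and $k_0(D)\le k\le\infty$, then*
$$cN^{-7}\le E_{N,k}(\mathcal H^\infty)\le N^{-7+o(1)}.$$
*If $D=2$, the same upper bound holds, with the lower bound $cN^{-8}$.*

*Here $c>0$ is independent of $N$ and $k$.*

To guarantee excess cross-entropy $\eta$ on smooth targets in dimension $D\ge3$, one head therefore needs $\eta^{-D/4+o(1)}$ coefficients, and a mixture needs $\eta^{-D/7+o(1)}$. By (2.1), an autoregressive model can use a density with only $\eta^{-o(1)}$ Fourier coefficients. We prove the theorem in Appendix A.

## 4 Toy Examples

The hard targets are explicit. Let $Q$ be a nonnegative polynomial of degree $2\ell$ in $j\le D$ variables. For $0<\delta\le1$, put
$$f_\delta(z)=\delta^{2\ell}\,Q\Big(\frac{\sin z_1}{\delta},\dots,\frac{\sin z_j}{\delta}\Big),\qquad p_\delta=\frac{f_\delta}{\int f_\delta}.\tag{4.1}$$

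| $Q$ | Not representable by | $2\ell$ | $j$ | Cap |
|---|---|---|---|---|
| $1+x^2+y^2$ | one head | 2 | 2 | 4 |
| $1+x^2y^2+y^2z^2+z^2x^2-4xyz$ | any mixture | 4 | 3 | 7 |
| $1+x^4y^2+x^2y^4-3x^2y^2$ | any mixture | 6 | 2 | 8 |

*Table 1: The first polynomial is not a sum of two real squares, because its homogenization has rank three. The second (Choi & Lam, 1977) and third (Motzkin, 1967) are nonnegative but are not sums of squares. In each case $p_\delta\in\mathcal H^\infty$.*

**Intuition:** Take $\delta$ to be a small multiple of $1/N$. Within distance $\delta$ of the origin, the series $G$ behaves like a polynomial of degree $\ell$, so $|G|^2$ cannot match $Q$. The head misplaces a fixed fraction of the probability in this region, and that probability is about $N^{-2\ell}\cdot N^{-j}$. The harder part of Theorem 3.2 is that no smooth target is worse than the first two examples, however singular its zero set is.

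## 5 Related Work

**Squared density models:** Gillman et al. (2025) give a scaling law for the smoothness of the univariate head's output, together with a qualitative statement about its modeling power. Rudi & Ciliberto (2021) obtain rates for PSD models when the target is assumed to be a sum of squares of smooth functions. Tsuchida et al. (2025) study approximation and estimation for squared families, and Loconte et al. (2025) separate squares from sums of squares in terms of circuit size. We assume only that the density itself is smooth.

**Degree bounds for sums of squares:** The closest results ask which constant must be added to a nonnegative polynomial to make it a sum of squares of degree $N$. On the torus, Bach & Rudi (2023) prove that $O(N^{-2})$ suffices, and obtain exponential rates under nondegeneracy assumptions. Zhao & Gan (2026) obtain $O(N^{-4})$ by patching together cubic Taylor models. Blomenhofer et al. (2026) prove related degree bounds, with lower bounds derived from the Motzkin and Choi–Lam forms. An added constant of size $N^{-4}$ gives excess cross-entropy $O(N^{-4})$, using many squares. Theorem 3.2 reaches that exponent with one complex square, and raises it to the optimal value seven for mixtures.

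**Squares of smooth functions:** Our single-head construction uses the local scale and the splitting $f=u^2+F$ of Fefferman & Phong (1978). Rescaling a polynomial which is not a sum of squares is the method behind the smooth counterexamples of Bony et al. (2006). Our strip lemma combines the normal form used by Pfister & Scheiderer (2012) in their proof of Hilbert's theorem with Chebyshev's alternation argument. The derivative estimate for semialgebraic functions goes back to Yomdin and Gromov; see Kurdyka & Pawłucki (1997).

## 6 Conclusion

We have measured what squaring costs a multivariate Fourier density. One head can exploit four derivatives, mixtures reach the exponent seven, and autoregression has no cap. Our results leave open the exact mixture exponent for $D=2$, which lies in $[7,8]$. They also leave open the least number of heads, and the least smoothness, at which seven is reached.

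## 7 Reproducibility Statement

This paper has no experiments. Appendix A.1 states the published results that we use beyond textbook analysis and the examples of Table 1. Everything else is proved below.

## References

- F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.*, 2023.
- A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
- J.-M. Bony, F. Broglia, F. Colombini and L. Pernazza. Nonnegative functions as squares or sums of squares. *J. Funct. Anal.*, 2006.
- M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. *Math. Ann.*, 1977.
- A. De la Fuente, S. Singh and J. Ballé. Fourier basis density model. arXiv:2402.15345, 2024.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
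- M. Dritschel and J. Rovnyak. The operator Fejér–Riesz theorem. *Oper. Theory Adv. Appl.* 207, 2010.
- C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- N. Gillman, D. Aggarwal, M. Freeman, S. Singh and C. Sun. Fourier head: Helping large language models learn complex probability distributions. *ICLR*, 2025.
- Z.-Y. Han, J. Wang, H. Fan, L. Wang and P. Zhang. Unsupervised generative modeling using matrix product states. *Phys. Rev. X*, 2018.
- D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.*, 1888.
- K. Kurdyka and W. Pawłucki. Subanalytic version of Whitney's extension theorem. *Studia Math.*, 1997.
- L. Loconte, S. Mengel and A. Vergari. Sum of squares circuits. *AAAI*, 2025.
- T. S. Motzkin. The arithmetic-geometric inequality. In *Inequalities*, Academic Press, 1967.
- A. Pfister and C. Scheiderer. An elementary proof of Hilbert's theorem on ternary quartics. *J. Algebra*, 2012.
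- A. Rudi and C. Ciliberto. PSD representations for effective probability models. *NeurIPS*, 2021.
- D. Tataru. On the Fefferman–Phong inequality and related problems. *Comm. PDE*, 2002.
- R. Tsuchida, J. Liu, C. S. Ong and D. Sejdinovic. Squared families: Searching beyond regular probability models. arXiv:2503.21128, 2025.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

# Appendix

## A Proof of the Joint Fourier Head Scaling Law, Theorem 3.2

### A.1 Definitions

We write $a\lesssim b$ for $a\le Cb$. The constant may depend on $D$, on fixed parameters such as $\varepsilon$, on the order of a derivative, and on the constants in the hypotheses. It never depends on $N$, on the scales $h$ and $\rho$, or on the particular target. Recall that $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$.

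**Fefferman–Phong theorem** (Fefferman & Phong, 1978; Tataru, 2002). There is an integer $r_D$ such that every nonnegative $f$ on $\mathbb R^D$ with $\|f\|_{C^4}\lesssim1$ equals $|G|^2$ for some $G:\mathbb R^D\to\mathbb R^{r_D}$ whose derivative is Lipschitz with constant $\lesssim1$.

**Matrix Fejér–Riesz theorem** (see Dritschel & Rovnyak, 2010). A positive semidefinite matrix trigonometric polynomial of degree $n$ equals $W(e^{i\theta})^*W(e^{i\theta})$, for a matrix polynomial $W$ of the same size and of degree at most $n$.

**Definition A.1** (Tame sets). A semialgebraic set is **tame** if the number and degrees of its defining polynomials are $\lesssim1$. Their coefficients are unrestricted. A map is tame if its graph is.

We use the following facts (van den Dries, 1998; Yomdin & Comte, 2004). They are uniform because the coefficients can be treated as extra variables.

- A first-order formula of bounded size in tame sets defines a tame set.
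- A tame family of nonempty sets has a tame selection.
- For each fixed $m$, tame sets and maps have $C^m$ cell decompositions into boundedly many tame cells.
- If $Z$ is tame and nonempty, then $\dim(\overline Z\setminus Z)<\dim Z$.
- A tame set $Z\subset[-1,1]^D$ can be covered by $\lesssim h^{-\dim Z}$ balls of radius $h\le1$.

### A.2 Overview of Proof

We first state six lemmata and explain their roles. We then deduce the theorem from them, and finally prove them.

The first lemma lets us work with functions that are smooth at a scale $h$ slightly larger than $1/N$.

**Lemma A.2** (From smooth square roots to heads). *Fix $\varepsilon>0$, $K\ge0$, $0<\gamma\le4$ and an integer $m\ge(K+4)/\varepsilon$. Put $h=N^{-1/(1+\varepsilon)}$. Let $p\lesssim1$ be a density, and suppose that $g\in C^m(\mathbb T^D;\mathbb C^k)$ satisfies*
$$|\partial^\alpha g|\lesssim h^{-K-|\alpha|}\quad(|\alpha|\le m),\qquad \big\||g|-\sqrt p\big\|_2\lesssim h^\gamma.$$
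*Then some $q\in\mathcal F_{N,k}$ has $\mathrm{KL}(p\|q)\lesssim h^{2\gamma}\log N$.*

The second makes the intuition of Section 4 rigorous.

**Lemma A.3** (Algebraic obstructions). *Let $1\le k\le\infty$, and suppose that $Q$ in (4.1) is not a sum of $k$ squared moduli of complex polynomials (of finitely many, if $k=\infty$). There is $\eta>0$ such that, for large $N$ and $\delta=\eta/N$, every $q\in\mathcal F_{N,k}$ satisfies $\mathrm{KL}(p_\delta\|q)\gtrsim N^{-2\ell-j}$.*

The third constructs the single head.

**Lemma A.4** (One complex square root). *Let $D\ge2$ and $0<h\le1$. Suppose that $f\in C^\infty(\mathbb T^D)$ satisfies*
$$f\ge h^4,\qquad|\partial^\alpha f|\lesssim h^{\min(0,\,4-|\alpha|)}\quad\text{for all }\alpha.\tag{A.1}$$
*Then there is $g:\mathbb T^D\to\mathbb C$ with $|\partial^\alpha g|\lesssim h^{-|\alpha|}$ for all $\alpha$, and $\||g|-\sqrt f\|_2\lesssim h^2$.*

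For mixtures, we approximate the target separately on balls of radius $h$. Up to factors $h^{-O(\varepsilon)}$, the squared error is at most $h^4$ on every ball. It exceeds $h^5$ on at most a fraction $h^3$ of the balls, and it exceeds $h^7$ on at most a fraction $h^2$. The total is $h^7$.

The bound $h^5$ comes from quartic Taylor polynomials in two variables. Hilbert's theorem does not apply to them, because they are nonnegative only locally. The next two lemmata replace it.

**Lemma A.5** (Quartics on a strip). *Suppose that $q=x^4+a(y)x^2+b(y)x+c(y)$ is nonnegative on $\mathbb R\times[-1,1]$, where $a,b,c$ have degrees at most $2,3,4$. Then there is $t=u/v$, with $\deg u\le3$, $\deg v\le1$ and $v>0$ on $[-1,1]$, such that*
$$M(y,t(y))\succeq0\ \text{ for }|y|\le1,\qquad\text{where }M(y,t)=\begin{pmatrix}a(y)+2t&b(y)/2\\ b(y)/2&c(y)-t^2\end{pmatrix}.$$

This is useful because of the identity
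$$q=(x^2-t)^2+(x,1)\,M(y,t)\,(x,1)^{\mathsf T}.\tag{A.2}$$

**Lemma A.6** (Planar models). *Fix $0<\varepsilon<1$ and an even $K\ge5/\varepsilon$. Let $f\ge0$ on the unit disc, with $\|f\|_{C^5}\lesssim1$. For all sufficiently small $\rho$, there is a polynomial map $G:\mathbb R^2\to\mathbb R^5$ of degree at most $K$ such that $|f-|G|^2|\lesssim\rho^{5-5\varepsilon}$ on $B(0,\rho)$.*

The last lemma passes from $j$ variables to $D$ variables, outside an exceptional set of codimension $j+1$.

**Lemma A.7** (From slices to balls). *There is $L=L(D)$ with the following property. Fix $K$, $m$ and $0\le j\le D$, and let $0<\rho\le1$. Let $P$ be a polynomial of degree at most $K$, and let $Z\subset[-1,1]^D$ be tame with $\dim Z\le D-j$.*

*Suppose that for every $z\in Z$ and every axis-parallel $j$-plane through $z$, there is a polynomial map $G$ from that plane to $\mathbb R^5$, of degree at most $K$ and with coefficients bounded by $B$, such that $|P-|G|^2|\le e$ within distance $(2+2L)\rho$ of $z$.*

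*Then there is a tame $Z'\subset[-1,1]^D$ with $\dim Z'<D-j$ for which the following holds. If $x$ is within $\rho$ of a point of $Z$, but not within $(4+3L)\rho$ of a point of $Z'$, then some $C^m$ map $G:B(x,\rho)\to\mathbb R^5$ satisfies*
$$|P-|G|^2|\le e,\qquad|\partial^\alpha G|\lesssim B\rho^{-|\alpha|}\quad(|\alpha|\le m).$$
*The constants do not depend on $B$, $e$, $\rho$ or the coefficients of $P$.*

### A.3 Proving Theorem 3.2 Using the Lemmata

*Proof of the lower bounds.* Lemma A.3 and Table 1 give the bounds $N^{-4}$, $N^{-7}$ and $N^{-8}$.

For the bound $N^{-\beta}$, fix a smooth density $p_0$ that vanishes on a ball $U$, and put
$$p=(1-2N^{-\beta})p_0+N^{-\beta}(2+\cos2Nz_1)\in\mathcal H^\beta.$$
Let $\chi\ge0$ be a smooth bump supported in $U$. The integral of $p$ against $\chi\cos2Nz_1$ has order $N^{-\beta}$. The Fourier coefficients of any $q\in\mathcal F_{N,\infty}$ are bounded by one and supported in $[-N,N]^D$, so the corresponding integral of $q$ decays faster than every power of $N$. With $H=\|\sqrt p-\sqrt q\|_2$, we obtain
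$$N^{-\beta}\lesssim\int_U|p-q|\le H^2+2H\Big(\int_Up\Big)^{1/2}\lesssim H^2+HN^{-\beta/2}.$$
Hence $\mathrm{KL}(p\|q)\ge H^2\gtrsim N^{-\beta}$. ∎

*Proof of the upper bound in Claim 1.* We may assume that $\beta\le4$. Fix $\varepsilon>0$ and put $h=N^{-1/(1+\varepsilon)}$. Convolve $p$ at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders one to three vanish. The result $p_h$ satisfies $|p_h-p|\lesssim h^\beta$ and $|\partial^\alpha p_h|\lesssim h^{\min(0,\beta-|\alpha|)}$.

For a large constant $C$, the function $f=h^{4-\beta}(p_h+Ch^\beta)$ satisfies (A.1). Take $g$ from Lemma A.4. Then $h^{(\beta-4)/2}g$ satisfies the hypotheses of Lemma A.2 with $K=2$ and $\gamma=\beta/2$. The excess cross-entropy is therefore $\lesssim h^\beta\log N$, and $\varepsilon$ is arbitrary. ∎

*Proof of the upper bound in Claim 2.* Fix a small $\varepsilon>0$, an even $K\ge7/\varepsilon$ and an integer $m\ge(K+4)/\varepsilon$. Put $h=N^{-1/(1+\varepsilon)}$.

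**Reduction to polynomials.** Cover the torus by $\lesssim h^{-\varepsilon D}$ cubes of side $h^\varepsilon$. Consider one cube, and move its center to the origin. Let $P$ be the Taylor polynomial of $p$ of degree $K-1$, plus $C|x|^K$. For large $C$ we have $P\ge p\ge0$ on all of $\mathbb R^D$. The coefficients of $P$ are bounded, and $|P-p|\lesssim h^7$ on the doubled cube.

**Three applications of Lemma A.7.** Start with $Z_0=[-1,1]^D$ and $\rho_0=h$. For $j=0,1,2$, apply the lemma to $Z_j$ and $\rho_j$, and put $Z_{j+1}=Z_j'$ and $\rho_{j+1}=(4+3L)\rho_j$. Its hypothesis holds with $B\lesssim h^{-K}$ in each case.

- For $j=0$, use the constant $\sqrt{P(z)}$, with $e=0$.
- For $j=1$, the restriction of $P$ to a line is a nonnegative polynomial. It is a sum of two squares, necessarily with bounded coefficients, so again $e=0$.
- For $j=2$, Lemma A.6 gives $e\lesssim h^{5-5\varepsilon}$. Its polynomial is bounded on a disc of radius comparable to $h$, so its coefficients are $\lesssim h^{-K}$.

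We obtain tame sets with $\dim Z_2\le D-2$ and $\dim Z_3\le D-3$. If $D=2$, then $Z_3$ is empty.

**Local models.** Let $\{x_a\}$ be a maximal $h/2$-separated subset of the torus, and assign each point to a cube that contains it. We choose a map $G_a$ on $B(x_a,h)$ with $(|G_a|-\sqrt p)^2\le e_a$, using the inequality $(\sqrt s-\sqrt t)^2\le|s-t|$.

- If $x_a$ is not within $\rho_2$ of $Z_2$, then step $j=0$ or $j=1$ applies. This gives $e_a\lesssim h^7$.
- If it is within $\rho_2$ of $Z_2$ but not within $\rho_3$ of $Z_3$, then step $j=2$ gives $e_a\lesssim h^{5-5\varepsilon}$. Each cube has $\lesssim h^{2-D}$ such points.
- Each cube has $\lesssim h^{3-D}$ remaining points. For these, write $p=|G|^2$ by the Fefferman–Phong theorem, and let $G_a$ be the linear Taylor polynomial of $G$ at $x_a$. This gives $e_a\lesssim h^4$.

Every $G_a$ has at most $\max(5,r_D)$ components, and satisfies $|\partial^\alpha G_a|\lesssim h^{-K-|\alpha|}$ for $|\alpha|\le m$.

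**Gluing.** Choose smooth $\chi_a$ supported in $B(x_a,h)$, with $\sum_a\chi_a^2=1$ and $|\partial^\alpha\chi_a|\lesssim h^{-|\alpha|}$. Color the balls so that balls of the same color are disjoint. The number of colors needed depends only on $D$. Sum the maps $\chi_aG_a$ within each color, and stack these sums into a vector $g$.

The number of components of $g$ is at most some $k_0(D)$, and $|g|^2=\sum_a\chi_a^2|G_a|^2$. By the triangle inequality in $\ell^2$,
$$\big\||g|-\sqrt p\big\|_2^2\le\sum_a e_a\int\chi_a^2\lesssim h^7+h^{-\varepsilon D}\big(h^2\cdot h^{5-5\varepsilon}+h^3\cdot h^4\big)\lesssim h^{7-(D+5)\varepsilon}.$$
Lemma A.2 finishes the proof, since $\varepsilon$ is arbitrary. ∎

### A.4 Proving the Lemmata

*Proof of Lemma A.2.* Truncate the Fourier series of $g$ to $[-N/2,N/2]^D$. The $L^2$ error is $\lesssim N^{-m}h^{-K-m}\le h^4$. Multiplying by a character, we obtain $G$ with frequencies in $\{0,\dots,N\}^D$ and $\||G|-\sqrt p\|_2\lesssim\eta$, where $\eta=h^\gamma$.

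We must control the zeros of $G$ without adding a head. For $|\zeta|=1$, put $G_\zeta=G+\eta\zeta e_1$. The function $\log|G+\eta\zeta e_1|$ is subharmonic in $\zeta$. On the unit circle it equals $\log|\bar\zeta G+\eta e_1|$, which is also subharmonic. Its average over the circle is therefore at least $\log s$, where $s=\max(|G|,\eta)$. The average of $\|G_\zeta\|_2^2$ is $\|G\|_2^2+\eta^2$.

Bound the logarithm of the normalizing constant by $\log Z\le Z-1$. For some $\zeta$, the density $q\propto|G_\zeta|^2$ then satisfies
$$\mathrm{KL}(p\|q)\le\int\Big(p\log\frac p{s^2}-p+s^2\Big)+\eta^2.$$
For $y\ge0$ we have $y\log y-y+1\lesssim(1+\log_+y)(\sqrt y-1)^2$. Apply this with $y=p/s^2\lesssim\eta^{-2}$. Since $\|s-\sqrt p\|_2\lesssim\eta$, the divergence is $\lesssim\eta^2\log N$. ∎

*Proof of Lemma A.3.* There is $c_Q>0$ such that
$$\big\||G_0|-\sqrt Q\big\|_{L^2(B(0,1))}\ge c_Q\tag{A.3}$$
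for all polynomial maps $G_0:\mathbb R^j\to\mathbb C^k$ of degree at most $\ell$. Otherwise a minimizing sequence would be bounded, and a limit point would represent $Q$. For $k=\infty$, we first diagonalize the Gram matrix to bound the number of components.

The integral of $f_\delta$ extends to a positive continuous function of $\delta\in[0,1]$. Write $q\int f_\delta=|G|^2$. It suffices to bound
$$E=N^{2\ell+j}\int\big(|G|-\sqrt{f_\delta}\big)^2$$
from below, and we may assume that $E\le1$. By Fubini's theorem we may freeze the last $D-j$ coordinates, so that $D=j$.

Put $\widehat G(u)=N^\ell G(u/N)$. We have $f_\delta(z)\lesssim(\delta+|z|)^{2\ell}$ on $\mathbb R^j$. So for $\eta\le1$, the $L^2$ norm of $\widehat G$ on the unit cube centered at any $u$ is $\lesssim(1+|u|)^\ell$. The frequencies of $\widehat G$ lie in $[0,1]^j$, so $\widehat G=\widehat G*\Psi$ for a fixed Schwartz function $\Psi$. Hence its derivatives of order $\ell+1$ are bounded on the unit ball, uniformly in $\eta$, $k$ and $N$.

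Let $G_0(v)$ be the Taylor polynomial of degree $\ell$ of $\eta^{-\ell}\widehat G(\eta v)$. The Taylor error on $|v|\le1$ is at most $C\eta$. Also, $\delta^{-2\ell}f_\delta(\delta v)\to Q(v)$ uniformly on this ball as $N\to\infty$. Now (A.3) gives
$$c_Q\le C\eta+C\eta^{-\ell-j/2}\sqrt E+o(1).$$
Fixing $\eta$ with $C\eta\le c_Q/2$ yields $E\gtrsim1$. ∎

*Proof of Lemma A.4.* The function $\sqrt f$ is smooth at scale $h$ except along narrow valleys of $f$. We will cross each valley by turning the phase. Steps 1 to 3 are valid in every dimension, including dimension one.

**Step 1: the local scale.** Adding the Taylor expansions of the nonnegative numbers $f(x\pm t)$ shows that both are $\lesssim f(x)+\rho^2|\nabla^2f(x)|+\rho^4$ for $|t|\le\rho$. The cubic Taylor polynomial at $x$ obeys the same bound, so
$$\rho|\nabla f|+\rho^3|\nabla^3f|\lesssim f+\rho^2|\nabla^2f|+\rho^4\qquad(\rho>0).\tag{A.4}$$
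Define $R=(f+|\nabla^2f|^2)^{1/4}$, using the Frobenius norm. Then $h\le R\lesssim1$. Taking $\rho=R$ in (A.4) gives $|\nabla^if|\lesssim R^{4-i}$ for $i\le4$. Together with (A.1) and the case $\rho=h$, this yields
$$|\nabla R|\lesssim1,\qquad|\partial^\alpha R|\lesssim Rh^{-|\alpha|},\qquad|\partial^\alpha f|\lesssim(f+h^2R^2)h^{-|\alpha|}.\tag{A.5}$$

**Step 2: valleys are thin.** For a constant $A$, let $V_A=\{f\le Ah^2R^2\}$. We claim that
$$\int_{V_A}R\lesssim h.\tag{A.6}$$
For $x_0\in V_A$, put
$$R_0=R(x_0),\qquad\tau=h/R_0,\qquad\tilde f(X)=R_0^{-4}f(x_0+R_0X).$$
On the unit ball, $\tilde f$ satisfies (A.1) with $\tau$ in place of $h$. Points with $\tau$ above a small constant $\tau_0$ contribute $\lesssim h$ to (A.6), so assume that $\tau\le\tau_0$.

We have $\tilde f(0)\le A\tau^2$. Hence $|\nabla^2\tilde f(0)|\ge1/2$, and $|\nabla\tilde f(0)|\lesssim\tau$ by (A.4). Second differences with step $\sqrt\tau$ show that every eigenvalue of $\nabla^2\tilde f(0)$ is at least $-C\tau$. After a rotation, there is therefore a constant $c_1>0$ with
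$$\partial_1^2\tilde f\ge c_1\quad\text{and}\quad R\asymp R_0\qquad\text{on }|X|\le c_1.\tag{A.7}$$
In this ball, $V_A$ meets each line parallel to the $X_1$-axis in a set of length $\lesssim\tau$. So the integral of $R\mathbf 1_{V_A}$ over the ball is $\lesssim h$ times its volume. The Vitali covering lemma gives (A.6).

**Step 3: a real square root.** Fix a smooth $\psi:\mathbb R\to[0,1]$ which vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Put $w=\sqrt f\,\psi(f/(h^2R^2))$. Then $w=\sqrt f$ outside $V_2$. By (A.5) and (A.6),
$$|\partial^\alpha w|\lesssim\sqrt f\,h^{-|\alpha|},\qquad0\le f-w^2\lesssim h^2,\qquad\|\sqrt f-w\|_2^2\lesssim h^3.\tag{A.8}$$

**Step 4: a complex square root on one cube.** Shift the dyadic grid of the torus by a uniformly random vector. Partition the torus into the maximal dyadic cubes $J$ with side at most $c\min_JR$, where $c$ is a small constant. Since $R$ is Lipschitz, the side of $J$ is comparable to $R$ throughout $J$.

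If $J$ misses $V_2$, then $w=\sqrt f$ on $J$. Otherwise, pick $x_0\in J\cap V_2$ and rescale as in Step 2. If $\tau>\tau_0$, then $(\sqrt f-w)^2\lesssim h^4$ on $J$. We keep $w$ in these two cases, and call $J$ *active* in the remaining case.

Let $J$ be active, and write $X=(X_1,X')$. By (A.7) and $|\nabla\tilde f(0)|\lesssim\tau$, there is a constant $c_2>0$ such that, for $|X'|\le c_2$, the equation $\partial_1\tilde f=0$ has a unique solution $X_1=\varphi(X')$ with $|X_1|\le c_1/4$. We choose $c$ so that $J$ lies in $|X|\le c_2/2$. Taylor's formula gives $\tilde f=u^2+F$, where
$$F(X')=\tilde f(\varphi,X'),\qquad u=(X_1-\varphi)\Big(\int_0^1(1-s)\,\partial_1^2\tilde f\big(\varphi+s(X_1-\varphi),X'\big)\,ds\Big)^{1/2}.$$
Implicit differentiation gives $|\partial^\alpha\varphi|\lesssim\tau^{\min(0,3-|\alpha|)}$. Hence $|\partial^\alpha u|\lesssim\tau^{1-|\alpha|}$ for $|\alpha|\ge1$. It also gives
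$$\partial_i\partial_jF=\Big(\partial_i\partial_j\tilde f-\frac{\partial_1\partial_i\tilde f\;\partial_1\partial_j\tilde f}{\partial_1^2\tilde f}\Big)(\varphi,X'),$$
so $F$ satisfies (A.1) with $\tau$ in place of $h$.

Extend $F$ from $|X'|\le c_2/2$ to $\mathbb T^{D-1}$ by interpolating with the constant 1, using a fixed cutoff. Let $w_F$ be the function that Step 3 assigns to $F$ at scale $\tau$, and put $\zeta=u+iw_F$. Write $\tilde w=R_0^{-2}w$.

By (A.8), $0\le\tilde f-|\zeta|^2\lesssim\tau^2$. So there is a constant $A$ such that $\tilde f\ge A\tau^2$ implies both $|\zeta|^2\ge\tilde f/2$ and $\tilde w=\tilde f^{1/2}$. Since $w_F\ge0$, the argument $\theta\in[0,\pi]$ of $\zeta$ is smooth wherever $\zeta\ne0$. Define
$$\chi=1-\psi\big(\tilde f/(A\tau^2)\big),\qquad\tilde g=\big(\chi|\zeta|+(1-\chi)\tilde f^{1/2}\big)e^{i\chi\theta}.$$
Thus $\tilde g=\zeta$ where $\tilde f\le A\tau^2$, and $\tilde g=\tilde w$ where $\tilde f\ge2A\tau^2$.

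Where $\tilde f\le2A\tau^2$ we have $|\partial^\alpha\zeta|\lesssim\tau^{1-|\alpha|}$ for all $\alpha$, and in the transition region $|\zeta|\asymp\tau$. With (A.5) and (A.8), the chain rule gives
$$|\partial^\alpha(\tilde g-\tilde w)|\lesssim\tau^{1-|\alpha|}\quad\text{for all }\alpha.\tag{A.9}$$
Moreover, $\big||\tilde g|-\tilde f^{1/2}\big|\le\chi(\sqrt F-w_F)$, and $\chi$ is supported where $|X_1-\varphi|\lesssim\tau$. By (A.8), the integral of the squared error is $\lesssim\tau\cdot\tau^3$. In the original coordinates, $g_J=R_0^2\tilde g$ therefore satisfies
$$\int_J\big(|g_J|-\sqrt f\big)^2\lesssim h^4|J|.\tag{A.10}$$

**Step 5: gluing.** For each active $J$, choose a cutoff $0\le\chi_J\le1$ supported inside $J$, equal to one at distance at least $h$ from $\partial J$, with $|\partial^\alpha\chi_J|\lesssim h^{-|\alpha|}$. Put
$$g=w+\sum_J\chi_J(g_J-w).$$
The derivative bounds follow from (A.8) and (A.9).

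By (A.10), it remains to bound the error within distance $h$ of the faces of active cubes. There $\big||g|-\sqrt f\big|\lesssim hR\,\mathbf 1_{V_{A'}}$ for a constant $A'$. Over the random shift, a given point $x$ lies within $h$ of a face of its cube with probability $\lesssim h/R(x)$. By (A.6), the expected contribution of these points is
$$\lesssim\int_{V_{A'}}h^2R^2\cdot\frac hR\lesssim h^4.$$
Some shift achieves this bound. ∎

*Proof of Lemma A.5.* Let $\mu(y,t)$ be the smallest eigenvalue of $M(y,t)$. It is continuous, concave in $t$, and at most $c(y)-t^2$.

For fixed $y$, we can write $q=|x^2+\alpha x+\gamma|^2$ with $\operatorname{Re}\alpha=0$. Then $M(y,-\operatorname{Re}\gamma)\succeq0$ by (A.2). So $I(y)=\{t:\mu(y,t)\ge0\}$ is a nonempty interval, and the graph of $I$ over $[-1,1]$ is compact. The set $\{\mu<0\}$ thus splits into two disjoint relatively open sets: $U_+$ below this graph and $U_-$ above it. By concavity, $\mu$ is strictly increasing in $t$ on $U_+$ and strictly decreasing on $U_-$.

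**An optimal rational function.** Let $\mathcal R$ be the class of functions $u/v$ in the statement. We claim that some $t\in\mathcal R$ maximizes $\min_y\mu(y,t(y))$. A maximizing sequence is uniformly bounded, because $\mu\le c-t^2$. Normalize it by $v(0)=1$, and pass to a limit of the coefficients. The limit satisfies $|u|\le Cv$ on $[-1,1]$. If $v$ vanishes at an endpoint, then so does $u$, and we cancel the common factor. Convergence on $(-1,1)$ proves the claim.

Let $-\lambda$ be the optimal value, and suppose for a contradiction that $\lambda>0$. The points $y$ at which $\mu(y,t(y))=-\lambda$ form two disjoint compact sets $Y_+$ and $Y_-$, according to whether $(y,t(y))$ lies in $U_+$ or $U_-$. Let $n+1$ be the greatest length of an increasing sequence that alternates between them.

There is a polynomial $\sigma$ of degree at most $n$ which is positive on $Y_+$ and negative on $Y_-$. A small perturbation of $t$ whose first-order term has the sign of $\sigma$ would strictly increase the minimum. So $\mathcal R$ contains no such perturbation. There are two cases.

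- Suppose that $t$ is a polynomial of degree at most two, and take $v=1$. We can perturb $t$ by any cubic, so $n\ge4$.
- Otherwise, consider the map $(\dot u,\dot v)\mapsto\dot uv-u\dot v$ on the six-dimensional space of perturbations. Its kernel is one-dimensional, since a larger kernel would make both $t$ and $yt$ polynomials of degree at most three. It therefore maps onto the polynomials of degree at most four. The first-order change in $t$ is $(\dot uv-u\dot v)/v^2$, so $n\ge5$.

**Counting zeros.** Between consecutive points of the alternating sequence, the graph of $t$ passes between $U_+$ and $U_-$, so it meets $\{\mu\ge0\}$. For every $\lambda'\in(0,\lambda)$, the function $\mu(y,t(y))$ therefore takes the value $-\lambda'$ at least $2n$ times. Each such point is a zero of the polynomial
$$v^3\det\big(M(y,t(y))+\lambda'\,\mathrm{Id}\big)=\big(v(a+\lambda')+2u\big)\big(v^2(c+\lambda')-u^2\big)-\tfrac14v^3b^2.$$
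In the first case, this polynomial has degree at most 6 and at least 8 zeros. In the second, it has degree at most 9 and at least 10 zeros. So it vanishes identically for every $\lambda'\in(0,\lambda)$. This is impossible, because a $2\times2$ matrix has at most two eigenvalues. ∎

*Proof of Lemma A.6.* We first prove the following claim. If a polynomial $q$ of degree at most four has norm one and is nonnegative on the unit disc, then some polynomial map $G:\mathbb R^2\to\mathbb R^5$ of degree at most $K$ satisfies
$$\big|q(X)-|G(X)|^2\big|\le C|X|^K\qquad(|X|\le c_0),\tag{A.11}$$
where $C$ and $c_0$ depend only on $K$.

These polynomials form a compact set. So it suffices to obtain uniform constants for those $q$ that lie near a given $q_0$. It also suffices to find $G$ with uniformly bounded derivatives up to order $K$ near the origin, since we can then take its Taylor polynomial. By nonnegativity, $q_0$ vanishes at the origin to order 0, 2 or 4.

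**Order 0.** Take $G=\sqrt q$.

**Order 2.** Rotate so that $\partial_x^2q_0(0)>0$. As in Step 4 above, we can write $q=u^2+F(y)$ on a fixed neighborhood of the origin, where $u$ and $F\ge0$ have uniformly bounded derivatives. Add $Cy^K$ to the Taylor polynomial of $F$ of degree $K-1$. For large $C$, the result is nonnegative near zero by Taylor's theorem, and elsewhere because the leading term dominates. It is thus a sum of two squares of polynomials with bounded coefficients. These and $u$ are the components of $G$.

**Order 4.** Now $q_0$ is homogeneous. Rotate so that $q_0(x,0)$ is a positive multiple of $x^4$. For $q$ near $q_0$ and $y$ in a fixed small interval, all four roots of $q(\cdot,y)$ satisfy $|x|<1/2$. Hence $q$ is nonnegative on an entire strip.

Divide by the coefficient of $x^4$, shift $x$ by an affine function of $y$, and rescale $y$. This puts $q$ in the form of Lemma A.5, with bounded coefficients. Take $t=u/v$ from that lemma, with $v(0)=1$. Since $t^2\le c$ on $[-1,1]$, the coefficients of $u$ are bounded. Since $v$ is linear and positive on $[-1,1]$, we have $v\ge1/2$ for $|y|\le1/2$.

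The matrix $v^2M(y,t(y))$ is a positive semidefinite polynomial of degree at most six on $[-1,1]$. Substitute $y=\cos\theta$, and factor it as $W^*W$ by the matrix Fejér–Riesz theorem. The coefficients of $W$ are bounded. By (A.2),
$$q=(x^2-t(y))^2+\Big|\frac1{v(y)}\,W\big(y+i\sqrt{1-y^2}\big)\binom x1\Big|^2.$$
This is a sum of five squares of real functions with uniformly bounded derivatives near the origin. The claim follows.

To prove the lemma, put $r=\rho^{1-\varepsilon}$, and let $T$ be the quartic Taylor polynomial of $f$. For large $C$, the polynomial $q(X)=T(rX)+Cr^5$ is positive on the unit disc and lies within $O(r^5)$ of $f(rX)$. Its norm is $\lesssim1$. Apply (A.11) to $q/\|q\|$ on $|X|\le\rho^\varepsilon$, and scale back. The total error is $\lesssim r^5+\rho^{\varepsilon K}\lesssim\rho^{5-5\varepsilon}$. ∎

*Proof of Lemma A.7.* Put $n=D-j$. If $n=0$, take $Z'=\emptyset$ and use the given polynomials. Assume now that $n\ge1$.

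**Graphs.** By choosing a maximal minor, we can write any $n$-dimensional subspace as a graph of slope at most $L=L(D)$ over some $n$ of the coordinates. Sort the smooth $n$-dimensional part of $Z$ according to this choice for its tangent spaces, and apply cell decomposition. Apart from a tame set of dimension less than $n$, which we put into $Z'$, the set $Z$ is then a union of boundedly many tame graphs
$$\Gamma=\{(\varphi(w),w):w\in U\}.$$
Here the coordinates may be permuted, $U\subset\mathbb R^n$ is open, and $\varphi$ is $C^1$ with $\|D\varphi\|\le L$.

**Selection.** Fix such a graph. For $w\in U$, consider the coefficient vectors of the polynomials allowed by the hypothesis, at the point $(\varphi(w),w)$ and in the plane $\mathbb R^j\times\{w\}$. They form a tame family of nonempty sets. Let $(c_\gamma(w))_\gamma$ be a tame selection, and put
$$G(v,w)=\sum_{|\gamma|\le K}c_\gamma(w)v^\gamma.$$

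**Derivatives.** Choose finitely many unit vectors $\xi$ such that, for each $i\le m$, the operators $\partial_\xi^i$ span the partial derivatives of order $i$. There is a closed tame set $S\supset\partial U$, of dimension less than $n$, with the following property. On $U\setminus S$, each scalar component $c$ of the selection is $C^{m+1}$, and the sign of each $\partial_\xi^ic$ with $i\le m+1$ is locally constant.

Let $w\in U\setminus S$, $d=\operatorname{dist}(w,S)$ and $1\le i\le m$. On the segment $\{w+t\xi:|t|<d\}$, the function $\partial_\xi^ic$ is monotone and has constant sign. So on one half of the segment its modulus is at least $|\partial_\xi^ic(w)|$. Taking the $i$-th finite difference on that half, with step $d/(2i)$, gives
$$\Big(\frac d{2i}\Big)^i\,|\partial_\xi^ic(w)|\le2^iB.$$
Consequently,
$$|\partial^\alpha c(w)|\lesssim B\operatorname{dist}(w,S)^{-|\alpha|}\qquad(|\alpha|\le m).\tag{A.12}$$

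**The exceptional set.** Add $\overline\Gamma\cap(\mathbb R^j\times S)$ to $Z'$. This set lies in the union of $\overline\Gamma\setminus\Gamma$ and the graph over $U\cap S$, so its dimension is less than $n$.

Let $x$ be as in the statement. Then $x$ is within $\rho$ of a point $z=(\varphi(w),w)$ on one of the graphs. Suppose that $\operatorname{dist}(w,S)\le3\rho$. The segment from $w$ to a nearest point of $S$ stays in $U$ until its end, and $\varphi$ is $L$-Lipschitz along it. Following the graph over this segment leads to a point of $Z'$ within $3(1+L)\rho$ of $z$. This contradicts the choice of $x$.

Hence $\operatorname{dist}(w,S)>3\rho$. Every $(v,w')\in B(x,\rho)$ then satisfies
$$w'\in U,\qquad\operatorname{dist}(w',S)\ge\rho,\qquad|v-\varphi(w')|\le(2+2L)\rho.$$
The hypothesis gives $|P-|G|^2|\le e$ on $B(x,\rho)$, and (A.12) gives the derivative bounds. ∎
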